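# Recursive Identification of MIMO Hammerstein–Wiener Systems: A Sharp Smoothness Threshold for the Poles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-input multi-output (MIMO) Hammerstein–Wiener system with two unknown, nonparametric and possibly noninvertible nonlinearities is considered. The input is i.i.d. and may be binary. The input nonlinearity is measurable with finite moments, the linear subsystem is minimal with spectral radius $0<\rho<1$, and the output nonlinearity is nondegenerate with Hölder smoothness $s>1$. It is proved that the data determine every pole with $|\lambda|>\rho^s$. Among systems having only such poles, the three blocks are unique up to two constant matrices. If these poles are semisimple and nonresonant and the input law is known, a recursive algorithm with sufficiently rich test functions estimates each of them from $k$ samples with almost sure error $O(k^{-\nu+o(1)})$, where $\nu=\frac12\big(1-\frac{\log|\lambda|}{s\log\rho}\big)$. Systems with binary input show that, for every $\rho$ and $s$, neither the threshold nor the exponent can be improved in general.**

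***Index Terms*—Hammerstein–Wiener system, identifiability, non-Gaussian input, optimal rate, strong consistency.**

## I. Introduction

A Hammerstein–Wiener system places a linear subsystem between two static nonlinearities. It describes, for example, a linear plant operated through a nonlinear valve and read through a nonlinear sensor; see [1]. Neither internal signal is measured, so even the uniqueness of the three blocks is in question.

Most methods parametrize the nonlinearities [2], [3] or invert the output nonlinearity [4]. The nonparametric scheme in [5] uses two experiments and is intended for short impulse responses. Additive regression with an unknown link [6] deals with finitely many continuous covariates, and the identifiability results of [7] rest on interventions. For scalar Wiener systems, [8] admits non-Gaussian input given prior information on the nonlinearity, such as monotonicity.

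Mu and Chen [9] identify MIMO Wiener systems without parametrization or inversion, and they leave the MIMO Hammerstein–Wiener case open. Their method uses Bussgang's relation: under Gaussian input, the input-output correlation is a constant matrix times the impulse response. An unknown input nonlinearity destroys this relation. The signal entering the linear part then has an unknown law, and behind a relay it takes only two values.

This paper finds what can be identified in that situation, and how fast. Let the output nonlinearity be nondegenerate with smoothness $s$, and let $\rho$ be the spectral radius. Call a pole *slow* if $|\lambda|>\rho^s$, that is, if its time constant exceeds $1/s$ times the longest one. Under the moment and minimality conditions of Section II, the results are as follows.

1. The slow poles are determined by the data, whatever the input law. Systems with only slow poles are unique up to two constant matrices (Theorem 1).
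2. If the slow poles are semisimple and nonresonant and the input law is known, they are estimated recursively with the exponent
$$\nu(\lambda)\triangleq\frac12\Big(1-\frac{\log|\lambda|}{s\log\rho}\Big).\tag{1}$$
The system order is not needed, but finitely many test functions must satisfy rank conditions (Theorem 2). If all poles are slow, both nonlinearities are estimated consistently as well, the output one at almost every continuity point and under an approximation condition on the input one (Theorem 3).
3. With binary input, a pole below $\rho^s$ can be completely invisible, and above $\rho^s$ no estimator improves on (1) for all systems (Theorem 4).

Several ingredients have precedents. Expansions of functionals of linear processes, in particular in Appell polynomials, are used in [10], [11]. The distortion of correlations by multilevel inputs is computed for cubic nonlinearities in [12]. The inequality $|\lambda|>\rho^s$ and the nonresonance condition appear in smooth linearization of autonomous contractions [13], [14], and a related inequality governs the smoothness of driven filters [15]. In contrast to uniqueness of linearizations, Theorem 1 needs no nonresonance. The reason is a lemma on polynomials vanishing on self-affine sets, a topic studied in [16].

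Section II describes the system and proves identifiability. Section III gives the algorithms, which are analyzed in Section IV for the linear subsystem and in Section V for the nonlinearities. Section VI proves sharpness, Section VII contains an example, and Section VIII concludes. Two lemmas are proved in the Appendix.

## II. The System and Its Identifiability

Consider, in the stationary regime,
$$w_k=g(u_k),\quad x_k=Ax_{k-1}+Bw_k,\quad v_k=Cx_k,\quad y_k=f(v_k),\quad z_k=y_k+\varepsilon_k,\tag{2}$$
where $u_k\in\mathbb R^m$, $w_k\in\mathbb R^r$, $x_k\in\mathbb R^d$, $v_k\in\mathbb R^n$ and $y_k\in\mathbb R^l$. Only $\{u_k,z_k\}$ is observed. With $H_j\triangleq CA^jB$ we have $v_k=\sum_{j\ge0}H_jw_{k-j}$. A known delay is absorbed by reindexing the output.

The letters $K$ and $c$ denote positive constants that may change from line to line. Fix $s>1$ and put $b\triangleq\lceil s\rceil-1$. We write $\varphi\in\mathcal C^s$ if $\varphi$ has $b$ derivatives and, for some $K$,
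$$\|D^i\varphi(\xi)\|\le K(1+\|\xi\|)^K,\quad 0\le i\le b,$$
$$\|D^b\varphi(\xi)-D^b\varphi(\xi')\|\le K(1+\|\xi\|+\|\xi'\|)^K\|\xi-\xi'\|^{s-b}.$$
The Taylor polynomial $p$ of $\varphi$ at zero, of degree $b$, then satisfies
$$\|D^i\varphi(\xi)-D^ip(\xi)\|\le K(1+\|\xi\|)^K\|\xi\|^{s-i},\quad 0\le i\le b.\tag{3}$$
If $\zeta$ ranges over random vectors whose moments of each order are uniformly bounded, the functions $E\varphi(\zeta+\cdot)$ lie in $\mathcal C^s$ with a common constant and may be differentiated under the expectation.

The following conditions are used.

**H1:** $\{u_k\}$ is i.i.d. with law $\mathsf P$. The noise $\{\varepsilon_k\}$ is i.i.d., independent of $\{u_k\}$, with zero mean and finite variance.

**H2:** $(A,B,C)$ is minimal, $B$ has full column rank, $C$ has full row rank, and the spectral radius of $A$ is $\rho\in(0,1)$. The function $g$ is Borel, and $w_k$ has all moments, zero mean and nonsingular covariance.

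**H3:** $f$ is Borel with polynomial growth. For a bounded matrix-valued test function $\chi_k=\chi(u_k,\dots,u_{k-L_0+1})$ with $l$ columns and some $L\ge L_0$,
$$\varphi(\xi)\triangleq E\,\chi_0 f\Big(\sum_{j<L}H_jw_{-j}+\xi\Big)\in\mathcal C^s .$$

**H4:** With $\Phi(\xi)\triangleq E\chi_0f(v_0+\xi)=E\varphi(\sum_{j\ge L}H_jw_{-j}+\xi)$, the matrix $Q\triangleq D\Phi(0)$ has full column rank.

Apart from the conditions on $\rho$ and the moments, H2 is a normalization. The mean of $w_k$ can be absorbed in $f$, and redundant coordinates can be deleted.

The test function is chosen by the user. Call $f\in\mathcal C^s$ *nondegenerate* if $Df(v_0)a=0$ a.s. implies $a=0$. Let $\chi^{(1)},\chi^{(2)},\dots$ be bounded scalar functions of finitely many of $u_0,u_{-1},\dots$, with dense span in $L^2$.

*Lemma 1:* Assume H1 and H2.

(i) If $f\in\mathcal C^s$, then H3 holds for every $\chi$. If $f$ is also nondegenerate, H4 holds for $\chi=[\chi^{(1)}I,\dots,\chi^{(N)}I]^T$ and all large $N$.

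(ii) If $\sum_{L_0\le j<L}H_jw_{-j}$ has a Schwartz density, then H3 holds for every $s$ and every Borel $f$ of polynomial growth.

The proof is in the Appendix. Part (i) permits even nonlinearities and fewer outputs than internal signals. Part (ii) covers the Gaussian setting of [9], where H4 with $\chi=I$ is the nonsingularity of $Ef(v_0)v_0^T$ assumed there.

The next lemma, also proved in the Appendix, says that infinite memory excites all polynomials of the state, even if the driving signal takes two values.

*Lemma 2:* Let $F$ be a stable invertible linear map of a finite-dimensional space $\mathcal S$. Let $\omega_j\in\mathcal S$ be i.i.d., centered and square integrable, and suppose that $\eta=\sum_{j\ge0}F^j\omega_j$ has nonsingular covariance on $\mathcal S$. If $p$ is a polynomial on $\mathcal S$ and $p(\eta)=0$ a.s., then $p=0$.

Since $y_k=E[z_k\mid\{u_t\}]$, two systems with the same law of the data have the same output almost surely. Let $\Pi$ be the spectral projector of $A$ for the slow poles.

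*Theorem 1:* Let two systems, the second marked by tildes, be driven by the same input and satisfy H1–H4 with the same $s$ and $\chi$. Suppose $y_k=\tilde y_k$ a.s. Then $\rho=\tilde\rho$, and there is an isomorphism $T:\operatorname{ran}\Pi\to\operatorname{ran}\tilde\Pi$ with
$$TA=\tilde AT\ \text{ on }\operatorname{ran}\Pi,\qquad \tilde\Pi\tilde B\tilde w_k=T\Pi Bw_k\ \text{ a.s.}\tag{4}$$
In particular, the slow poles and their Jordan structures coincide. If all poles of both systems are slow, then all dimensions agree, and for some nonsingular matrices $T_w,T_v$,
$$\tilde g(u_k)=T_wg(u_k),\qquad \tilde H_j=T_vH_jT_w^{-1},\qquad \tilde f(T_vv_k)=f(v_k)\quad\text{a.s.}\tag{5}$$

*Proof:* Put $\mathbf A=\operatorname{diag}(A,\tilde A)$, $\mathbf x_k=(x_k,\tilde x_k)$, $\omega_k=(Bw_k,\tilde B\tilde w_k)$ and $\rho_*=\max(\rho,\tilde\rho)$. Let $\mathbf\Pi$ be the spectral projector of $\mathbf A$ for the eigenvalues of modulus greater than $\rho_*^s$, and set
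$$\eta\triangleq\mathbf\Pi\mathbf x_0=\sum_{j\ge0}\mathbf A^j\mathbf\Pi\omega_{-j}.$$
The range $\mathcal S$ of the covariance of $\eta$ is $\mathbf A$-invariant and contains $\mathbf\Pi\omega_k$ a.s. Moreover, $\mathbf A$ is invertible on $\mathcal S$. Choose $\theta>\rho_*^s$ smaller than the modulus of every eigenvalue of $\mathbf A$ on $\operatorname{ran}\mathbf\Pi$. Then
$$\|\mathbf A^k\|^s+\|\mathbf A^k(I-\mathbf\Pi)\|=O(\theta^k),\qquad \theta^k\|(\mathbf A|_{\mathcal S})^{-k}\|\to0.\tag{6}$$

For large $k$ define $\Phi_k(\xi)=E\chi_0f(\sum_{j<k}H_jw_{-j}+\xi)$, define $\tilde\Phi_k$ likewise, and let
$$\Delta_k(x,\tilde x)\triangleq\Phi_k(Cx)-\tilde\Phi_k(\tilde C\tilde x).$$
By H3 the $\Delta_k$ lie in $\mathcal C^s$ with a common constant, and $D\Delta_k(0)\to[QC,\,-\tilde Q\tilde C]$. Conditioning $\chi_0(y_0-\tilde y_0)=0$ on $\{u_t,\ t\le-k\}$ gives $\Delta_k(\mathbf A^k\mathbf x_{-k})=0$ a.s. By stationarity, $\Delta_k(\mathbf A^k\mathbf x_0)=0$ a.s.

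Let $p_k$ be the Taylor polynomial of $\Delta_k$ at zero of degree $b$. Its coefficients are bounded in $k$. By (3) and (6), both $p_k(\mathbf A^k\mathbf x_0)$ and $p_k(\mathbf A^k\mathbf x_0)-p_k(\mathbf A^k\eta)$ are $O(\theta^k)$ in $L^2$. Hence
$$\|p_k(\mathbf A^k\eta)\|_{L^2}=O(\theta^k).$$
By Lemma 2, $p\mapsto\|p(\eta)\|_{L^2}$ is a norm on the polynomials of degree at most $b$ on $\mathcal S$. This space is finite-dimensional, so all coefficients of $p_k(\mathbf A^k\,\cdot)|_{\mathcal S}$ are $O(\theta^k)$. For the linear coefficient this means $\|D\Delta_k(0)\mathbf A^k|_{\mathcal S}\|=O(\theta^k)$. Multiplying by $(\mathbf A|_{\mathcal S})^{-k}$ and using (6), we obtain
$$QC\delta=\tilde Q\tilde C\tilde\delta\qquad\forall(\delta,\tilde\delta)\in\mathcal S.\tag{7}$$

If $(\delta,0)\in\mathcal S$, then invariance and (7) give $QCA^j\delta=0$ for all $j$. So $\delta=0$ by H4 and observability. The same argument applies to $(0,\tilde\delta)$.

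By H2, $x_0$ and $\tilde x_0$ have nonsingular covariances. Thus $\mathcal S$ projects onto the whole spectral subspaces of $A$ and of $\tilde A$ for $|\lambda|>\rho_*^s$. It is therefore the graph of an isomorphism $T$ between them, and $T$ intertwines $A$ and $\tilde A$. As $\rho_*>\rho_*^s$, it follows that $\rho=\tilde\rho=\rho_*$, and (4) holds.

Now let all poles be slow, so that $\tilde B\tilde w_k=TBw_k$. The rank conditions in H2 yield a nonsingular $T_w$ with $\tilde w_k=T_ww_k$ and $\tilde BT_w=TB$. By (7), $QC=\tilde Q\tilde CT$. Hence $C$ and $\tilde CT$ have the same row space, and $\tilde CT=T_vC$ with $T_v$ nonsingular. This gives $\tilde H_jT_w=T_vH_j$ and $\tilde v_k=T_vv_k$, and (5) follows. ■

*Corollary 1:* Among systems satisfying H1 and H2, with $\det A\ne0$ and with a nondegenerate $f$ belonging to $\mathcal C^s$ for every $s$, the data determine the three blocks up to (5).

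Indeed, for any two such systems a large $s$ makes all poles slow, and Lemma 1 supplies a common $\chi$.

## III. Recursive Identification Algorithms

### A. Estimation of the Linear Subsystem

We first find the replacement for Bussgang's relation. Define the tensor-valued Appell polynomials $W_i$ of $w_0$ by the formal series
$$\frac{e^{t^Tw}}{Ee^{t^Tw_0}}=\sum_{i\ge0}\frac1{i!}\langle t^{\otimes i},W_i(w)\rangle .$$
Then $W_0=1$ and $W_1(w)=w$. Multiply this identity by $Ee^{t^Tw_0}$, substitute the gradient operator for $t$, and apply both sides to a polynomial $p$ at zero. The result is
$$p(w)=\sum_{i\ge0}\frac1{i!}\big(ED^ip(w_0)\big)[W_i(w)].\tag{8}$$

*Lemma 3:* Assume H1–H3. For $j\ge L$, the function $m_j(u)\triangleq E[\chi_0y_0\mid u_{-j}=u]$ satisfies, in $L^2(\mathsf P)$,
$$m_j=\Phi(0)+\sum_{i=1}^b\frac1{i!}D^i\Phi(0)\big[H_j^{\otimes i}W_i(g)\big]+O(\|H_j\|^s).\tag{9}$$

*Proof:* Let $\Psi_j(\xi)=E\varphi(\sum_{t\ge L,\,t\ne j}H_tw_{-t}+\xi)$. These functions lie in $\mathcal C^s$ with a common constant, and
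$$m_j(u)=\Psi_j(H_jg(u)),\qquad \Phi(\xi)=E\Psi_j(\xi+H_jw_0).$$
Let $p$ be the Taylor polynomial at zero, of degree $b$, of $w\mapsto\Psi_j(H_jw)$. By (3), for $0\le i\le b$,
$$\|D^i\Psi_j(H_jw)\circ H_j^{\otimes i}-D^ip(w)\|\le K\|H_j\|^s(1+\|w\|)^K .$$
With $i=0$ this gives $m_j=p(g)+O(\|H_j\|^s)$ in $L^2(\mathsf P)$. Taking expectations gives $ED^ip(w_0)=D^i\Phi(0)\circ H_j^{\otimes i}+O(\|H_j\|^s)$. Substitution in (8) proves (9). ■

For Gaussian $w_0$ the terms with $i\ge2$ are orthogonal to $w_0$, which underlies [9, Lemma 3]. In general they remain, and they contribute products of poles to the correlations. The algorithm recognizes and removes these products.

Assume that $\mathsf P$ is known. Let $\psi_1,\psi_2,\dots$ be bounded functions forming an orthonormal basis, possibly finite, of the zero-mean subspace of $L^2(\mathsf P)$. Two further conditions are needed.

**H5:** For the chosen $r'$, the matrix $R\triangleq Ew_0[\psi_1(u_0),\dots,\psi_{r'}(u_0)]$ has full row rank.

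**H6:** The distinct slow poles $\lambda_1,\dots,\lambda_q$ are semisimple, and none is a product of two or more of them, repetitions allowed.

By H2, H5 holds for all large $r'$, or for the whole basis if it is finite. H6 is generic.

Let $\Pi_a$ be the spectral projector for $\lambda_a$ and put $N_a\triangleq C\Pi_aB$. Minimality gives $N_a\ne0$. Under H6,
$$H_j=\bar H_j+O(j^d\rho^{sj}),\qquad \bar H_j\triangleq\sum_a\lambda_a^jN_a,$$
and $\bar H_j=H_j$ if all poles are slow.

Put $c(i,j)\triangleq E\chi_0z_0\psi_i(u_{-j})$, which equals $\int m_j\psi_i\,d\mathsf P$. Expanding (9) gives, uniformly in $i$,
$$c(i,j)=\sum_{1\le|\alpha|\le b}(\lambda^\alpha)^j\gamma_\alpha(i)+O(j^d\rho^{sj}),\qquad \gamma_{e_a}(i)=QN_aEw_0\psi_i(u_0).\tag{10}$$
Here $\alpha$ is a multi-index, $\lambda^\alpha=\prod_a\lambda_a^{\alpha_a}$, $e_a$ is the $a$th unit multi-index, and the $\gamma_\alpha(i)$ are bounded in $i$.

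Set
$$\ell_k=e^{\sqrt{\log k}},\qquad h=\lceil\sqrt{\log k}\,\rceil,\qquad \tau_k=k^{-1/2}e^{(\log k)^{2/3}}.$$
Let $I(t)$ be the largest $i\le t$ such that $\psi_1,\dots,\psi_i$ are all bounded by $t$, and put $I_k=I(\ell_k)$.

The correlations are estimated by the stochastic approximation recursion
$$\hat c_k(i,j)=\hat c_{k-1}(i,j)-\frac1k\big(\hat c_{k-1}(i,j)-\chi_kz_k\psi_i(u_{k-j})\big),\quad i\le I(\ell_k^2),\ j\le\ell_k^2.\tag{11}$$
Each entry is zero until its first update, and terms involving unrecorded inputs are set to zero. Only $k^{o(1)}$ numbers are stored.

We suppress the index $k$ and write $\hat c_j=[\hat c(1,j),\dots,\hat c(r',j)]$. For a polynomial $p(\zeta)=\sum_tp_t\zeta^t$, write $p(S)\hat c_j=\sum_tp_t\hat c_{j+t}$, so that $S$ advances the lag. At time $k$ the following steps are performed.

*Step 1 (choice of lag).* Put
$$\hat\rho=\Big(\sum_{j=h}^{2h}\|\hat c_j\|\Big)^{1/h},\qquad J=\Big\lceil\frac{\log k}{2s\log(1/\hat\rho)}\Big\rceil .$$

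*Step 2 (Prony's method).* Find the least $M\le h$ for which some real polynomial $\hat p$ of degree at most $M$, with coefficient vector of unit length, satisfies
$$\sum_{t=0}^h\|\hat p(S)\hat c_{J+t}\|^2\le\tau_k^2.\tag{12}$$
This is a singular value computation on a Hankel matrix. Compute the roots of $\hat p$.

*Step 3 (removal of products).* Discard each root lying within $1/\log k$ of a product of at least two and at most $b$ roots, repetitions allowed. Denote the remaining roots by $\hat\lambda_a$.

*Step 4 (residues).* For $i\le I_k$ put
$$\pi_a(\zeta)=\prod_{1\le|\alpha|\le b,\ \alpha\ne e_a}\frac{\zeta-\hat\lambda^\alpha}{\hat\lambda_a-\hat\lambda^\alpha},\qquad \hat N_a(i)=\hat\lambda_a^{-J}\,\pi_a(S)\hat c(i,J).$$
The estimated impulse response is
$$\hat H_j=\sum_a\hat\lambda_a^j\,[\hat N_a(1),\dots,\hat N_a(r')].\tag{13}$$

If a step is undefined, all estimates at that time are set to zero. The proofs show that this happens only finitely often.

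### B. Nonparametric Estimation of $g(\cdot)$ and $f(\cdot)$

Let $\hat{\mathbf N}(i)$ stack the vectors $\hat N_a(i)$ over $a$, and put $\hat{\mathbf N}=[\hat{\mathbf N}(1),\dots,\hat{\mathbf N}(r')]$. Let $\hat{\mathbf N}^+$ be its pseudoinverse after singular values below $1/\log k$ have been deleted. Define
$$\hat g_k=\sum_{i\le I_k}\hat{\mathbf N}^+\hat{\mathbf N}(i)\psi_i,\qquad \hat v_k=\sum_{j\le\ell_k}\hat H_j\,\hat g_k(u_{k-j}).\tag{14}$$
Conjugate roots have conjugate residues, so (13) and (14) are real.

With the kernel $\mathcal K(\xi)=\max(2-\|\xi\|,0)$, the output nonlinearity is estimated at a point $\xi$ by
$$\hat\kappa_k=\mathcal K\big((\hat v_k-\xi)\log k\big),\qquad \hat f_k(\xi)=\hat f_{k-1}(\xi)-\frac{\hat\kappa_k}{\sum_{t\le k}\hat\kappa_t}\big(\hat f_{k-1}(\xi)-z_k\big),\tag{15}$$
where $0/0=0$.

The target of the algorithms is the triple $(R^+g,\ QH_jR,\ f\circ Q^+)$. It has the same output as (2), and its second internal signal is $Qv_k$.

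## IV. Consistency of the Estimates for the Linear Subsystem

A state driven by a discrete signal need not be $\alpha$-mixing [17], so the mixing argument of [9] is not available. We use the following maximal inequality [18]. If $E\|\sum_{t=a+1}^{a'}X_t\|^2\le V(a'-a)$ for all $0\le a<a'\le N$, then
$$E\max_{a\le N}\Big\|\sum_{t\le a}X_t\Big\|^2\le KVN\log^2(2N),\tag{16}$$
where $K$ depends only on the dimension.

*Lemma 4:* Assume H1–H3. Almost surely,
$$\max_{i\le I_k,\ L\le j\le\ell_k}\|\hat c_k(i,j)-c(i,j)\|=O(k^{-1/2}\ell_k^3).$$

*Proof:* Let $X_t=\chi_tz_t\psi_i(u_{t-j})-c(i,j)$, so that $E\|X_t\|^2\le K\|\psi_i\|_\infty^2$. For $a>j$, the conditional mean of $X_t$ given the inputs and noises up to time $t-a$ is $U(CA^ax_{t-a})-c(i,j)$, where
$$U(\xi)=E\,\varphi\Big(\sum_{L\le j'<a}H_{j'}w_{-j'}+\xi\Big)\psi_i(u_{-j}).$$
By H3, $\|U(\xi)-U(0)\|\le K\|\psi_i\|_\infty(1+\|\xi\|)^K\|\xi\|$. Consequently $|EX_t^TX_{t-a}|\le K\|\psi_i\|_\infty^2\|A^a\|$ for $a>j$, and (16) applies with $V=K(j+1)\|\psi_i\|^2_\infty$.

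Summing (16) over $i\le I_N$ and $L\le j\le\ell_N$ gives at most $K\ell_N^5N\log^2(2N)$. Hence, outside an event of probability at most $K\log^2(2N)/\ell_N$, all the partial sums up to time $N$ are bounded by $\sqrt N\ell_N^3$. These probabilities are summable over $N=2^a$, so the Borel–Cantelli lemma applies. Note also that $\ell_{2k}=O(\ell_k)$.

Finally, a pair with $i\le I_k$ and $j\le\ell_k$ has been updated in (11) at all times $t\ge k^{1/4}$. The omitted terms consist of one such partial sum and $O(k^{1/4})$ copies of the bounded vector $c(i,j)$, so they obey the same bound. ■

*Theorem 2:* Assume H1–H6. Almost surely, for all large $k$, Step 3 returns exactly one estimate for each distinct slow pole, and
$$|\hat\lambda_a-\lambda_a|=O\big(k^{-\nu(\lambda_a)+o(1)}\big),\tag{17}$$
$$\sum_{j\ge0}\|\hat H_j-Q\bar H_jR\|=O\big(k^{-\nu_*+o(1)}\big),\qquad \nu_*\triangleq\min_a\nu(\lambda_a)>0.\tag{18}$$

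*Proof:* Fix a sample path on which Lemma 4 holds. Put $c_j=[c(1,j),\dots,c(r',j)]$. Collect equal exponents in (10) and move those of modulus at most $\rho^s$ to the remainder. This gives
$$c_j=\bar c_j+O(j^d\rho^{sj}),\qquad \bar c_j=\sum_{\mu\in\Lambda}\Gamma_\mu\mu^j,$$
where $\Lambda$ is finite, every $\Gamma_\mu$ is nonzero, and $\rho^s<|\mu|\le\rho$. By H6, no product contributes to the coefficient of $\lambda_a^j$. That coefficient is $QN_aR$, which is nonzero by H4 and H5. So $\Lambda$ contains every slow pole.

Let $M_0=|\Lambda|$. Since the Vandermonde matrix of $\Lambda$ is invertible, for every polynomial $p$ and every $j$,
$$\max_{0\le t<M_0}\|p(S)\bar c_{j+t}\|\ge c\max_{\mu\in\Lambda}|p(\mu)|\,|\mu|^j.\tag{19}$$

*Step 1.* By (19) with $p=1$ and Lemma 4, $\sum_{j=h}^{2h}\|\hat c_j\|$ lies between two positive multiples of $\rho^h$. Hence $\log\hat\rho=\log\rho+O(1/h)$, and
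$$J=\frac{\log k}{2s\log(1/\rho)}+O(\sqrt{\log k}).$$
It follows that
$$\rho^{sJ}=k^{-1/2}e^{O(\sqrt{\log k})},\qquad \tau_k|\mu|^{-J}=k^{-\nu(\mu)+o(1)}.\tag{20}$$
Thus, for $J\le j\le J+2h$ and $i\le I_k$, both the estimation error and the remainder in (10) are $O(k^{-1/2}e^{K\sqrt{\log k}})$. This is $o(\tau_k/h)$.

*Step 2.* For unit polynomials of degree at most $M_0$, replacing $\hat c$ by $\bar c$ changes the square root of the left side of (12) by $o(\tau_k)$. So the normalized polynomial $p_0\propto\prod_{\mu\in\Lambda}(\zeta-\mu)$ satisfies (12), and $M\le M_0$. By (19), the selected polynomial satisfies
$$|\hat p(\mu)|=O(\tau_k|\mu|^{-J})\to0\qquad\forall\mu\in\Lambda.$$
Unit polynomials of degree less than $M_0$ cannot tend to zero at $M_0$ distinct points. Therefore $M=M_0$ for large $k$, and $\hat p\to p_0$ up to sign. The roots of $p_0$ are simple, so the roots $\hat\mu$ of $\hat p$ correspond one to one with the $\mu\in\Lambda$, and
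$$|\hat\mu-\mu|=O(|\hat p(\mu)|)=O(\tau_k|\mu|^{-J}).\tag{21}$$

*Step 3.* By (20), the errors in (21) are $o(1/\log k)$. An element of $\Lambda$ that is not a pole is a product of between two and $b$ slow poles, all of which lie in $\Lambda$. Its estimate is therefore discarded.

By H6, each slow pole has positive distance from the finite set of products of between two and $b$ elements of $\Lambda$. Its estimate is therefore kept. This proves (17).

*Step 4.* By H6 the denominators in $\pi_a$ have nonzero limits, so $\pi_a$ has fixed degree and bounded coefficients. If $\alpha_{a'}>0$, then $|\lambda^\alpha|\le|\lambda_{a'}|$. Hence (21) gives, for $\alpha\ne e_a$,
$$|\pi_a(\lambda^\alpha)|=O(|\hat\lambda^\alpha-\lambda^\alpha|)=O(\tau_k|\lambda^\alpha|^{-J}).$$
Also $\pi_a(\lambda_a)=1+O(\tau_k|\lambda_a|^{-J})$. Applying $\pi_a(S)$ to (10), we obtain
$$\pi_a(S)\hat c(i,J)=\lambda_a^J\gamma_{e_a}(i)+O(\tau_k)$$
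uniformly in $i\le I_k$. Since $(\lambda_a/\hat\lambda_a)^J=1+O(J\tau_k|\lambda_a|^{-J})$, this yields
$$\max_{i\le I_k}\|\hat N_a(i)-QN_aEw_0\psi_i(u_0)\|=O\big(k^{-\nu(\lambda_a)+o(1)}\big).\tag{22}$$
Now (18) follows from (17), (22) and $\sum_j|\hat\lambda_a^j-\lambda_a^j|=O(|\hat\lambda_a-\lambda_a|)$. ■

*Remark 1:* Suppose that $\det A\ne0$ and that H3 and H6 hold for every $s$. Then, for any prescribed $\nu<1/2$, a large $s$ gives the whole impulse response with error $o(k^{-\nu})$. This is the rate obtained in [9] when the linear part is driven by an observed Gaussian signal. In that special case [9] needs neither H6 nor $\det A\neq0$.

## V. Consistency of the Estimates of the Nonlinearities

Let $g^{(k)}$ be the projection of $g$ on $\psi_1,\dots,\psi_{I_k}$. For the estimation of $f$ we use the condition
$$\|g-g^{(k)}\|_{L^2(\mathsf P)}=O\big((\log k)^{-a}\big)\quad\forall a>0.\tag{23}$$
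It holds for every finite input alphabet. It also holds if $\|\psi_i\|_\infty$ grows at most polynomially and the series of $g$ converges in $L^2$ at some polynomial rate.

*Theorem 3:* Assume H1–H6, and let all poles be slow. Then
$$\|\hat g_k-R^+g\|_{L^2(\mathsf P)}\to0\quad\text{a.s.}$$
If (23) also holds, then $\hat f_k(Qv)\to f(v)$ a.s. for almost every continuity point $v$ of $f$, with respect to the law of $v_0$.

*Proof:* Let $Z$ stack the matrices $QN_a$. If $Z\delta=0$, then $CA^jB\delta=0$ for all $j$, and H2 gives $\delta=0$. So $Z$ has full column rank and $(ZR)^+=R^+Z^+$.

By (22), the truncation in $\hat{\mathbf N}^+$ eventually keeps exactly $r$ singular values, and $\hat{\mathbf N}^+=R^+Z^++O(k^{-\nu_*+o(1)})$. Since $I_k$ and $\max_{i\le I_k}\|\psi_i\|_\infty$ are at most $\ell_k=k^{o(1)}$, we get
$$\sup_u\|\hat g_k(u)-R^+g^{(k)}(u)\|=O(k^{-\nu_*+o(1)})\quad\text{a.s.}\tag{24}$$
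As $g^{(k)}\to g$ in $L^2(\mathsf P)$, the first assertion follows.

Put $v_t^\circ=\sum_{j\le\ell_t}QH_jg^{(t)}(u_{t-j})$. By (18) and (24), $\|\hat v_t-v_t^\circ\|=O(t^{-\nu_*+o(1)})$ a.s. By (23), $E\|v_t^\circ-Qv_t\|^2=O((\log t)^{-a})$ for every $a$. Thus $\sum_tt^{-1}(\log t)^a\|\hat v_t-Qv_t\|^2<\infty$ a.s. for every $a$, and Kronecker's lemma gives
$$\sum_{t\le k}\|\hat v_t-Qv_t\|^2=o\big(k(\log k)^{-a}\big)\quad\text{a.s.}\tag{25}$$

Take $\xi=Qv$ in (15), and let $\kappa_t=\mathcal K(Q(v_t-v)\log t)$. The kernel is Lipschitz, and $\sum_{t\le k}\|z_t\|^2=O(k)$ by the ergodic theorem. So (25) and the Schwarz inequality imply
$$\sum_{t\le k}|\hat\kappa_t-\kappa_t|(1+\|z_t\|)=o\big(k(\log k)^{-n}\big)\quad\text{a.s.}\tag{26}$$

For $t'<t\le N$, the Lipschitz property gives $|\operatorname{Cov}(\kappa_t,\kappa_{t'})|\le K\|A^{t-t'}\|\log N$. The vectors $\kappa_t\varepsilon_t$ are uncorrelated with bounded variance. By (16) and the Borel–Cantelli lemma along $N=2^a$,
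$$\sum_{t\le k}(\kappa_t-E\kappa_t)=O(k^{2/3}),\qquad \sum_{t\le k}\kappa_t\varepsilon_t=O(k^{2/3})\quad\text{a.s.}\tag{27}$$

For any probability law on $\mathbb R^n$ and almost every $v$, the ball of radius $\epsilon$ about $v$ has mass at least $c(v)\epsilon^n$ for small $\epsilon$, with $c(v)>0$ [19, Lemma 2.2]. For such $v$ and large $k$, (27) gives $\sum_{t\le k}\kappa_t\ge ck(\log k)^{-n}$.

The recursion (15) computes $\sum_{t\le k}\hat\kappa_tz_t/\sum_{t\le k}\hat\kappa_t$. By (26) and (27), this differs by $o(1)$ from $\sum_{t\le k}\kappa_tf(v_t)/\sum_{t\le k}\kappa_t$. Since $Q$ is injective, $\kappa_t\ne0$ forces $\|v_t-v\|\le K/\log t$. Continuity of $f$ at $v$ completes the proof. ■

## VI. Sharpness of the Threshold and of the Rate

Fix any $\rho\in(0,1)$ and $s>1$, and choose an integer $M$ with $\rho^M<1/2$. Let $u_k=\pm1$ with equal probabilities, $g(u)=u$ and $\varepsilon_k\sim\mathcal N(0,I)$. Let $G$ be the cyclic shift of $\mathbb R^M$ and $e_1$ the first coordinate vector. Consider
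$$x_k=\rho Gx_{k-1}+e_1u_k,\qquad x_k'=\sigma x_{k-1}'+u_k,\qquad y_k=\big(x_k,\ x_k'+\vartheta(x_k)\big).\tag{28}$$
The unknowns are the pole $\sigma\in(0,\rho)$ and the function $\vartheta:\mathbb R^M\to\mathbb R$. We require $\|\vartheta\|_s<\infty$, where $\|\vartheta\|_s$ is the sum of the supremum norms of $D^i\vartheta$, $0\le i\le b$, and the Hölder seminorm of $D^b\vartheta$ of order $s-b$.

Here $v_k=(x_k,x_k')$, and $f$ is even a diffeomorphism. With $\chi=I$ and $\psi_1(u)=u$, the matrix $Q$ is triangular with unit diagonal, and H1–H5 hold. The poles other than $\sigma$ are distinct and have modulus $\rho$. Hence H6 holds if $\sigma$ is not an integer power of $\rho$.

*Theorem 4:* For the family (28) the following assertions hold.

(i) If $\sigma,\tilde\sigma<\rho^s$, then for every $\vartheta$ there is a $\tilde\vartheta$ such that $(\sigma,\vartheta)$ and $(\tilde\sigma,\tilde\vartheta)$ have identical outputs.

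(ii) Let $\rho^s<\sigma_0<\rho$ and $\nu>\nu(\sigma_0)$. Let $\hat\sigma_k$ be any estimators based on the whole input sequence and $z_1,\dots,z_k$. Then there is a system satisfying H1–H6, with $\|\vartheta\|_s\le1$ and $\sigma$ arbitrarily close to $\sigma_0$, for which $k^\nu(\hat\sigma_k-\sigma)$ does not tend to zero in probability.

*Proof:* We have $x_0=\sum_j\rho^ju_{-j}G^je_1$. Suppose that two input sequences differ at lag $j$, and let $j_0\le j$ be the first lag at which they differ. In the coordinate $G^{j_0}e_1$, the two values of $x_0$ then differ by at least
$$2\rho^{j_0}\Big(1-\sum_{i\ge1}\rho^{iM}\Big)\ge c_0\rho^j,\qquad c_0\triangleq\frac{2(1-2\rho^M)}{1-\rho^M}>0 .$$
So the sets $X_j^\pm$ of values of $x_0$ with $u_{-j}=\pm1$ are at distance at least $c_0\rho^j$.

Take the function equal to $1$ within distance $c_0\rho^j/2$ of $X_j^+$ and to $-1$ elsewhere. Mollify it at radius $c_0\rho^j/4$, and call the result $\beta_j$. Then $\sup\|D^i\beta_j\|\le K_i\rho^{-ij}$ for each $i$. Interpolation between the orders $b$ and $b+1$ gives
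$$\beta_j(x_k)=u_{k-j},\qquad \|\beta_j\|_s\le K\rho^{-sj}.\tag{29}$$

For (i), take $\tilde\vartheta=\vartheta+\sum_j(\sigma^j-\tilde\sigma^j)\beta_j$. By (29), the series converges in $\|\cdot\|_s$ and the outputs agree.

For (ii), choose a compact interval $\mathcal I\subset(\rho^s,\rho)$ of positive length, close to $\sigma_0$, which contains no power of $\rho$ and on which $\nu(\sigma)<\nu$. Then $\Theta=\mathcal I\times\{\|\vartheta\|_s\le1\}$ is a complete metric space. Since the noise is Gaussian, the law $P_\theta^k$ of the data is continuous in $\theta=(\sigma,\vartheta)$ in total variation. Hence the sets
$$\Theta_N=\big\{\theta\in\Theta:\ P_\theta^k(|\hat\sigma_k-\sigma|>k^{-\nu})\le\tfrac14\ \ \forall k\ge N\big\}$$
are closed.

If (ii) failed, these sets would cover $\Theta$. By Baire's theorem, some $\Theta_N$ would then contain a neighborhood of a point $\theta=(\sigma,\vartheta)$ with $\sigma$ interior to $\mathcal I$ and $\|\vartheta\|_s<1$. Put
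$$\tilde\sigma=\sigma-3k^{-\nu},\qquad J=\Big\lceil\frac{\log k}{2s\log(1/\rho)}\Big\rceil,\qquad \tilde\vartheta=\vartheta+\sum_{j<J}(\sigma^j-\tilde\sigma^j)\beta_j .$$
We have $|\sigma^j-\tilde\sigma^j|\le3k^{-\nu}j\sigma^{j-1}$, $\rho^{-sJ}=O(k^{1/2})$ and $\sigma^J=O(k^{\nu(\sigma)-1/2})$. By (29),
$$\|\tilde\vartheta-\vartheta\|_s\le Kk^{-\nu}J^2(\sigma\rho^{-s})^J=O(k^{\nu(\sigma)-\nu}\log^2k)\to0 .$$
So $\tilde\theta=(\tilde\sigma,\tilde\vartheta)$ belongs to $\Theta_N$ for large $k$.

On the other hand, for every input sequence and every $t$,
$$\|y_t-\tilde y_t\|\le\sum_{j\ge J}|\sigma^j-\tilde\sigma^j|\le Kk^{-\nu}J\sigma^J=o(k^{-1/2}).$$
The Kullback–Leibler divergence between $P_\theta^k$ and $P^k_{\tilde\theta}$ equals $\frac12\sum_{t\le k}E\|y_t-\tilde y_t\|^2$, which tends to zero. By Pinsker's inequality, so does their total variation distance.

However, the events $\{|\hat\sigma_k-\sigma|\le k^{-\nu}\}$ and $\{|\hat\sigma_k-\tilde\sigma|\le k^{-\nu}\}$ are disjoint, and each has probability at least $3/4$ under its own parameter. The distance is therefore at least $1/2$, a contradiction. ■

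## VII. Example

Let $u_k=\pm1$ with equal probabilities, $g(u)=u$, $H_j=(0.9^j+0.5^j)/2$ and $f(v)=\sin v$. With $\chi=1$ and $\psi_1(u)=u$, independence gives
$$Q=\prod_{j\ge0}\cos H_j>0,\qquad c_j=Q\tan H_j=Q\big(H_j+\tfrac13H_j^3+\tfrac2{15}H_j^5+\cdots\big).$$
The largest exponents of $c_j$ are $0.9$, $0.9^3=0.729$, $0.9^5\approx0.590$ and $0.5$. Two spurious exponents thus dominate the second pole, and Step 3 removes them.

The pole $0.5$ is slow once $s>\log0.5/\log0.9\approx6.58$. With $s=14$, Theorem 2 gives the rate exponents $\nu(0.9)\approx0.464$ and $\nu(0.5)\approx0.265$.

For the even nonlinearity $f(v)=\cos v$, the choice $\chi=1$ violates H4. The choice $\chi_k=u_k$ has gain $-\tan(1)\prod_j\cos H_j\ne0$, and the same conclusions hold.

## VIII. Conclusion

For MIMO Hammerstein–Wiener systems satisfying H1–H4, the poles above $\rho^s$ are identifiable from any i.i.d. input, and systems with only such poles are unique up to two constant matrices. Under H5 and H6, with known input law, these poles are estimated recursively with the exponent (1). The threshold and the exponent are best possible over this class, although particular input laws may allow more.

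The boundary case $|\lambda|=\rho^s$ is not decided here. Resonant poles and Jordan blocks are covered by the uniqueness theorem but not by the algorithm, and their optimal rates remain to be found.

## Appendix

*Proof of Lemma 1:* (i) Since $\chi$ is bounded and $w_0$ has all moments, differentiation under the expectation gives H3 and $Q=E\chi_0Df(v_0)$. For the stacked test function, $\ker Q$ decreases with $N$ and so is eventually constant. If $a$ belongs to the limiting kernel, each component of $Df(v_0)a$ is orthogonal to all $\chi^{(i)}$. Hence $Df(v_0)a=0$ a.s., and $a=0$.

(ii) Let $p$ be the density. The function $f_1(\xi)=\int f(\zeta)p(\zeta-\xi)\,d\zeta$ is smooth, and all its derivatives have polynomial growth. By independence, $\varphi(\xi)=E\chi_0f_1(\sum_{j<L_0}H_jw_{-j}+\xi)$, which belongs to $\mathcal C^s$ for every $s$. ■

*Proof of Lemma 2:* Let $X$ be the support of $\eta$. Suppose that some nonzero polynomial vanishes on $X$, and let $e\ge1$ be the least degree of such a polynomial. Let $\mathcal V$ be the space of polynomials of degree at most $e$ vanishing on $X$.

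For $a$ in the support of $\omega_0$ we have $FX+a\subset X$. So the operator $(U_ap)(x)=p(Fx+a)$ maps $\mathcal V$ into itself. It is injective because $F$ is invertible. As $\mathcal V$ is finite-dimensional, $U_a^{-1}$ also preserves $\mathcal V$.

Write $(T_\delta p)(x)=p(x+\delta)$. Direct substitution shows that
$$U_a^{-1}U_{a'}=T_{a'-a},\qquad U_a^{-1}T_\delta U_a=T_{F\delta}.$$
Thus $\mathcal V$ is invariant under $T_\delta$ for all $\delta=F^j(a'-a)$, where $j\ge0$ and $a,a'$ lie in the support of $\omega_0$. These vectors span $\mathcal S$, since the covariance of $\eta$ is nonsingular.

For $p\in\mathcal V$, the polynomial $T_\delta p-p$ lies in $\mathcal V$ and has degree less than $e$, so it is zero. A polynomial with period $\delta$ is constant in the direction $\delta$. Hence $p$ is constant on $\mathcal S$, and therefore $p=0$. This contradicts $\mathcal V\ne\{0\}$. ■
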